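\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\qquad\rule{2mm}{2mm}}

\title{\bf The Ladder Is the Worst Random Knockout Structure for the Best Bradley--Terry Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study knockout tournaments in which $n$ players are assigned uniformly at random to the positions of a fixed bracket, and $i$ beats $j$ with probability $v_i/(v_i+v_j)$. We prove, for all $n$ and all positive values, that the best player's chance of winning is minimized by the ladder, in which the winner of each match next meets someone who has not yet played. The minimizer is unique unless all the values are equal. We find the win probabilities in the ladder explicitly, and deduce that the minimum lies between $w$ and $w/(1-w)$, where $w$ is the best player's share of the total value. When the values are independent and identically distributed, we also show that the ladder gives the stochastically weakest champion.
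\end{abstract}

\section{Introduction}

A knockout tournament for players $1,\ldots,n$ can be described by its {\it structure}, the binary tree that says which winners meet in which matches. A structure is either a single position $\bullet$ or has the form $A*B$, meaning that the structures $A$ and $B$ are played separately and their winners meet in a final. We do not distinguish $A*B$ from $B*A$. The {\it ladder}, also called the winner plays structure, is defined by $L_1=\bullet$ and $L_n=L_{n-1}*\bullet$.

Throughout, all $n!$ assignments of the players to the positions are equally likely. The players have values $v_1\geq\cdots\geq v_n>0$, and matches follow the Bradley--Terry model: whatever has happened earlier, $i$ beats $j$ with probability $v_i/(v_i+v_j)$. We write $P_i(T)$ for the probability that $i$ wins under structure $T$.

The classical measure of the effectiveness of $T$ is $P_1(T)$. It is hard to compare across structures, because the structure affects both how many matches player $1$ must win and who survives to play in them. Our main result is that one structure is nevertheless the least effective for every choice of values:
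\[
P_1(T)\;\geq\;P_1(L_n)\;\geq\;\frac{v_1}{\sum_{j=1}^n v_j}\qquad\mbox{for every structure }T.
\]

In Section 3 we show that the win probabilities in the ladder are the expected Shapley--Shubik indices of a majority game with exponential weights. This gives a formula for $P_i(L_n)$, shows that $P_i(L_n)/v_i$ decreases in $i$, and yields the second inequality above. In Section 4 we prove the first inequality, and show that it is strict unless $T$ is the ladder or all values are equal. In Section 5 we take the values to be independent draws from an arbitrary common distribution, and prove that the value of the champion is stochastically smallest under the ladder. We do not know whether this last statement also holds for every fixed set of values.

\section{Literature Review}

Knockout tournaments with a random draw go back at least to Narayana and Zidek \cite{NZ}. Maurer \cite{Maurer} compared structures by their effectiveness and proved that the balanced ones are best for certain classes of match probabilities, including the case $v_1>v_2=\cdots=v_n$. In that case the identity of player $1$'s opponents is irrelevant, and $P_1(T)$ depends only on the depths of the positions of $T$. Our concern is with general values, for which comparisons have mostly relied on small cases or on simulation; see the survey \cite{DCG}.

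The starting point of this paper is the work of Adler, Cao, Karp, Pek\"oz and Ross \cite{ACKPR} on {\it formats}. A format prescribes the number of matches in each round and draws the participants afresh every round; it is equivalent to a particular mixture of structures. Those authors proved that $P_1\geq v_1/\sum_j v_j$ under every format, by a submartingale argument that relies on the fresh draws. For $v_1>v_2=\cdots=v_n$ they showed that the worst format for player $1$ has one match per round, and they conjectured that the same is true for general values.

Theorem 2 answers the corresponding question for structures, with general values. Corollary 1 extends their bound to all structures and replaces it by the exact minimum over structures. The ladder is not a format when $n\geq4$, so our results do not decide their conjecture about formats. They also showed by example that $P_1$ can rise when a rival becomes stronger. This is the obstacle to a direct induction: weakening the winner of one part of a structure can either help or hurt player $1$.

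Cao and Ross \cite{CaoRoss} studied the ladder itself, giving bounds, conjectures and simulation methods. We have not been able to consult the full text of that paper, so some of the inequalities in Theorem 1 may appear there, and some of our results may be among its conjectures.

We use a theorem of Chung and Hwang \cite{ChungHwang}: under any structure with a uniformly random assignment, $v_i\geq v_j$ implies $P_i\geq P_j$. Israel \cite{Israel} showed that this can fail outside the Bradley--Terry model. We also use the representation of matches by exponential lifetimes, which comes from the gladiator game of Kaminsky, Luks and Nelson \cite{KLN}; see also \cite{RSY}. Conditioning on a uniform variable to compute the index of Shapley and Shubik \cite{SS} is Owen's device \cite{Owen}.

\section{Win Probabilities in the Ladder}

In this section we solve the ladder. Let $e_{i,m}$ be the $m$th elementary symmetric polynomial in the $n-1$ values $v_j$, $j\neq i$, with $e_{i,0}=1$, and put
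\[
q_i(s)=\sum_{0\leq 2m\leq n-1}\frac{e_{i,2m}}{2m+1}\,s^m .
\]

\begin{theorem}
Let $n\geq2$ and write $P_i=P_i(L_n)$.
\begin{description}
\item[(i)] For every $i$,
\[
P_i=\frac{v_i}{\pi}\int_{-\infty}^{\infty}\frac{q_i(-t^2)}{\prod_{j=1}^n(1+v_j^2t^2)}\,dt .
\]
If the values are distinct, then
\[
P_i=\sum_{l=1}^n\frac{v_i}{v_l}\,\frac{q_i(v_l^{-2})}{\prod_{j\neq l}(1-v_j^2/v_l^2)} .
\]
\item[(ii)] If $v_i>v_j$, then $P_i/v_i\geq P_j/v_j$, with strict inequality when $n\geq3$.
\item[(iii)] For every $i$, $\;P_i\leq v_i/\sum_{j\neq i}v_j$.
\end{description}
\end{theorem}

Before proving the theorem we describe another way of playing the matches. Give the players independent exponential {\it lifetimes} $X_j$ with means $v_j$. During a match both lifetimes are used up at unit rate. The player whose lifetime runs out loses, and the winner keeps what remains of its own. Given everything that has happened so far, the remaining lifetimes of the survivors are independent exponentials with the original means. The matches therefore have the required probabilities.

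By a {\it started ladder} we mean a ladder in which a designated player, the {\it starter}, is in the first match, and the other players, the {\it challengers}, enter one at a time in uniformly random order. We allow the starter to have any lifetime $t\geq0$. When $t=0$ it loses at once, and what remains is the ordinary ladder among the challengers.

\begin{lemma}
Fix the lifetime $t\geq0$ of the starter and condition on the lifetimes of the challengers. With probability one, the winner of the started ladder has the same conditional distribution as the following player. Lay the lifetimes end to end as intervals, the starter's first and the others in uniformly random order, and take the player whose interval contains the midpoint of the whole.
\end{lemma}
{\bf Proof:} Ties have probability zero, and we disregard them. Play the matches without interruption in two seats. The starter begins in the left seat and the first challenger in the right seat. Each later challenger takes the seat just vacated. At the end, list the challengers as follows:
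\begin{itemize}
\item those eliminated from the left seat, in order of elimination;
\item the winner, if it is a challenger;
\item those eliminated from the right seat, in reverse order of elimination.
\end{itemize}
The order of entry can be recovered from this list. Indeed, the left seat is refilled by reading the list from the left, the right seat is filled by reading it from the right, and the lifetimes determine which seat is vacated next. The map from the order of entry to the list is thus a bijection on the orderings of the challengers, and so the list is uniformly distributed.

Let $t_1$ and $t_2$ be the total lifetimes of the players eliminated from the left and right seats, counting the starter if it is eliminated. The winner sits down at one of the times $t_1,t_2$, and the tournament ends at the other. Hence the winner's lifetime exceeds $|t_1-t_2|$. When the intervals are laid out with the starter first and then in the order of the list, the winner's interval has length $t_1$ to its left and $t_2$ to its right. It therefore contains the midpoint. $\eop$

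\bigskip

For a structure $T$ with $m$ positions and a set $S$ of $m-1$ players, let $f_T(x;S)$ be the probability that an additional player of value $x$ wins $T$ against $S$. We drop the subscript when $T$ is a ladder. Let $\ell(x|y;S)$ be the probability that a challenger of value $x$ wins a started ladder whose starter has value $y$ and whose other challengers form the set $S$.

Let $\xi$ be uniform on $(-1,1)$. Given $\xi$, let $\sigma_j=\pm1$ be independent signs with mean $\xi$, all of these being independent of the lifetimes. Set
\[
Z_S=\sum_{j\in S}\sigma_jX_j ,
\]
and note that $Z_S$ is symmetric about $0$. Finally, with $\iota=\sqrt{-1}$, define
\begin{equation}\label{kernel}
k_{x,y}(z)=\frac1\pi\int_{-\infty}^{\infty}\frac{e^{\iota tz}\,dt}{(1+x^2t^2)(1+y^2t^2)}
=\frac{xe^{-|z|/x}-ye^{-|z|/y}}{x^2-y^2},
\end{equation}
where the last expression is read as a limit when $x=y$. This is twice the density of the sum of two independent two-sided exponential random variables. It is symmetric in $x$ and $y$, it is even and continuously differentiable in $z$, and its derivative is negative for $z>0$.

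\begin{lemma}
For all $x,y>0$ and all $S$,
\[
f(x;S)=E[e^{-|Z_S|/x}],\qquad \ell(x|y;S)=x\,E[k_{x,y}(Z_S)].
\]
Consequently,
\begin{equation}\label{exchange}
\ell(x|y;S)-\ell(y|x;S)=\frac{xf(x;S)-yf(y;S)}{x+y}.
\end{equation}
\end{lemma}
{\bf Proof:} Generate the order in Lemma 1 from independent uniform $(0,1)$ labels, and let $(1+\xi)/2$ be the label of the challenger of value $x$. Put $\sigma_j=1$ if $j$ precedes this challenger and $\sigma_j=-1$ otherwise. The challenger's interval contains the midpoint when its lifetime exceeds $|t+Z_S|$, so it wins with probability $E[e^{-|t+Z_S|/x}]$. Taking $t=0$ gives the first formula.

Let $Y$ be exponential with mean $y$. Since
\begin{equation}\label{fourier}
\frac{e^{-|z|/x}}{x}=\frac1\pi\int_{-\infty}^{\infty}\frac{e^{\iota tz}\,dt}{1+x^2t^2},
\qquad E[e^{\pm\iota tY}]=\frac{1\pm\iota yt}{1+y^2t^2},
\end{equation}
we have
\begin{equation}\label{shift}
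\frac1x\,E[e^{-|z\pm Y|/x}]=k_{x,y}(z)\pm y\,k_{x,y}'(z).
\end{equation}
Give the starter the lifetime $Y$. The second formula then follows from (\ref{shift}), because $k'_{x,y}$ is odd and $Z_S$ is symmetric. Equation (\ref{exchange}) follows from the two formulas and (\ref{kernel}). $\eop$

\bigskip
\noindent{\bf Proof of Theorem 1:} Let $S$ consist of all players except $i$. The odd moments of $\xi$ vanish and $E[\xi^{2m}]=1/(2m+1)$, so
\[
E[e^{\iota tZ_S}]=E\Big[\prod_{j\neq i}\frac{1+\iota\xi v_jt}{1+v_j^2t^2}\Big]
=\frac{q_i(-t^2)}{\prod_{j\neq i}(1+v_j^2t^2)}.
\]
Lemma 2 and (\ref{fourier}) now give the integral in (i). The sum is obtained by expanding the integrand in partial fractions in $t^2$.

Next fix $i\neq j$, let $S$ consist of the other $n-2$ players, and write $k=k_{v_i,v_j}$. Define
\[
\gamma_{ij}=E[k(Z_S)],\qquad \kappa_{ij}=-E[\xi\,k'(Z_S)].
\]
Both are symmetric in $i$ and $j$. Applying (\ref{shift}) to $P_i=E[e^{-|Z_S+\sigma_jX_j|/v_i}]$ gives
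\begin{equation}\label{ratio}
\frac{P_i}{v_i}=\gamma_{ij}-v_j\kappa_{ij}.
\end{equation}

We claim that $\kappa_{ij}\geq0$. Given $\xi=u>0$, each sign can be generated by forcing it to be $+1$ with probability $u$ and otherwise tossing a fair coin. Condition also on the set of forced players and on their lifetimes. Then $Z_S=c+Z'$, where $c\geq0$ is a constant and $Z'$ is a sum of independent two-sided exponentials. By Wintner's theorem \cite{DJ}, a convolution of symmetric unimodal densities is symmetric and unimodal. Hence $E[k(c+Z')]$ decreases in $c\geq0$, that is, $E[k'(c+Z')]\leq0$. The case $u<0$ is the mirror image, which proves the claim. If $n\geq3$, then with positive probability all of $S$ is forced, in which case $Z'=0$ and $k'(c)<0$. Thus $\kappa_{ij}>0$ when $n\geq3$.

By (\ref{ratio}), $P_i/v_i-P_j/v_j=(v_i-v_j)\kappa_{ij}$, which proves (ii). Also $P_i/v_i\leq\gamma_{ij}$, and by Lemma 2, $v_j\gamma_{ij}$ is the probability that $j$ wins the ladder started by $i$. Therefore
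\[
\frac{P_i}{v_i}\sum_{j\neq i}v_j\;\leq\;\sum_{j\neq i}v_j\gamma_{ij}\;\leq\;1,
\]
which proves (iii). $\eop$

\bigskip
\noindent{\em Remarks:}
\begin{enumerate}
\item When $t=0$, Lemma 1 says that, given the lifetimes, the probability that $i$ wins the ladder is the Shapley--Shubik index of $i$ in the majority game with weights $X_1,\ldots,X_n$.
\item For distinct values, (i) computes $P_i$ in $O(n^2)$ arithmetic operations. For example, the values $(3,2,1)$ give $P_1=\frac{87}{40}-\frac{28}{15}+\frac5{24}=\frac{31}{60}$.
\end{enumerate}

\section{The Worst Structure for the Strongest Player}

In this section we prove the main result.

\begin{theorem}
If $v_1\geq\cdots\geq v_n>0$, then every structure $T$ with $n$ positions satisfies
\[
P_1(T)\geq P_1(L_n).
\]
Equality holds if and only if $T=L_n$ or $v_1=v_n$.
\end{theorem}

The proof is by induction on a stronger statement. For structures $T$ and $T'$ with $m$ positions, and a set $S$ of $m-1$ players with arbitrary positive values, define their {\it gap} by
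\[
g(x;S)=x\,[f_T(x;S)-f_{T'}(x;S)]\quad(x>0),\qquad g(0;S)=0 .
\]
Write $T\succeq T'$ if, for every $S$,
\begin{equation}\label{order}
g(M;S)\geq g(x;S)\quad\mbox{whenever $0\leq x<M$ and $v_j\leq M$ for all $j\in S$.}
\end{equation}
Write $T\succ T'$ if, in addition, (\ref{order}) is strict whenever $x>0$ or some member of $S$ has value less than $M$. Gaps add, so $T\succ T'\succeq T''$ implies $T\succ T''$. We will show that $T\succ L_n$ for all $T\neq L_n$. The theorem is the case $x=0$, $M=v_1$.

We need two elementary facts. First, $f_T(x;S)$ increases in $x$, strictly if $T$ has at least two positions. To see this, condition on the assignment and on the winners of the substructures that feed into the player's path to the final. These do not depend on $x$, and the conditional win probability is a product of terms $x/(x+v_j)$. Second, for any function $h$ and any $y>0$,
\begin{align}
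&\frac{M}{M+y}[h(M)-h(y)]-\frac{x}{x+y}[h(x)-h(y)]\nonumber\\
&\qquad=\Big(\frac{M}{M+y}-\frac{x}{x+y}\Big)[h(M)-h(y)]+\frac{x}{x+y}[h(M)-h(x)].\label{split}
\end{align}
If $0\leq x<M$ and $h(M)\geq\max(h(x),h(y))$, both terms on the right are nonnegative.

Let $T^+=T*\bullet$, and let $T^{+a}$ be the result of applying this operation $a$ times. We write $S-j$ for $S\setminus\{j\}$.

\begin{lemma}
If $T\succeq T'$, then $T^+\succeq (T')^+$. The same holds with $\succ$ in place of $\succeq$.
\end{lemma}
{\bf Proof:} Let $T$ have $m$ positions and let $|S|=m$. Conditioning on who enters last, and using $\sum_{j\in S}f_T(v_j;S-j)=1$, we obtain
\begin{align*}
(m+1)f_{T^+}(x;S)&=\sum_{j\in S}\frac{x}{x+v_j}\,[f_T(x;S-j)+f_T(v_j;S-j)]\\
&=1+\sum_{j\in S}\frac{xf_T(x;S-j)-v_jf_T(v_j;S-j)}{x+v_j}.
\end{align*}
Thus, if $g$ is the gap of $T$ and $T'$, the gap $g^+$ of $T^+$ and $(T')^+$ satisfies
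\[
(m+1)g^+(x;S)=\sum_{j\in S}\frac{x}{x+v_j}\,[g(x;S-j)-g(v_j;S-j)],\qquad x\geq0.
\]
Applying (\ref{split}) to each term, with $h=g(\cdot\,;S-j)$ and $y=v_j$, proves the first assertion. If $T\succ T'$, the second term on the right of (\ref{split}) is positive when $x>0$, and the first is positive when $v_j<M$. This proves the second assertion. $\eop$

\bigskip

The next lemma compares two ways in which a set $U$ of $a$ players can oppose an outsider of value $x$. They can challenge it in a started ladder, or they can play a structure $A$ among themselves and send only the winner against it. For $j\in U$, let $d_j(x)$ be $x$ times the difference between the chances of $j$ in the two cases:
\begin{equation}\label{dj}
d_j(x)=x\Big[\ell(v_j|x;U-j)-f_A(v_j;U-j)\,\frac{v_j}{v_j+x}\Big],\qquad d_j(0)=0.
\end{equation}

\begin{lemma}
Let $a\geq2$, and number the players of $U$ so that $M\geq v_1\geq\cdots\geq v_a$.
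\begin{description}
\item[(i)] If $x>0$, then $\sum_{j\in U}d_j(x)>0$.
\item[(ii)] If $C=\{c,c+1,\ldots,a\}$, where $1\leq c\leq a$, and $0\leq x<M$, then
\[
\sum_{j\in C}d_j(M)>\sum_{j\in C}d_j(x).
\]
\end{description}
\end{lemma}
{\bf Proof:} Let $p_j=f_A(v_j;U-j)$ be the probability that $j$ wins $A$. A starter wins only by beating every challenger, so
\[
\sum_{j\in U}d_j(x)=x\Big[\sum_{j\in U}p_j\,\frac{x}{x+v_j}-\prod_{j\in U}\frac{x}{x+v_j}\Big].
\]
The product is smaller than each of its factors, which proves (i).

For (ii), let $\lambda(t)$ be the probability that a member of $C$ wins the started ladder when the starter has lifetime $t$, and let $\alpha(t)=\sum_{j\in C}p_je^{-t/v_j}$. For $x>0$,
\[
\sum_{j\in C}d_j(x)=\int_0^\infty e^{-t/x}\,[\lambda(t)-\alpha(t)]\,dt .
\]
Let $H$ be the sum of two independent exponentials with means $M$ and $x$, independent of everything else. Its density is $(e^{-t/M}-e^{-t/x})/(M-x)$. When $x=0$, the second exponential and the term $e^{-t/x}$ are taken to be zero. Then
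\[
\sum_{j\in C}[d_j(M)-d_j(x)]=(M-x)\big(E[\lambda(H)]-E[\alpha(H)]\big).
\]
Let $R\subseteq C$ be the set of challengers who enter after all members of $U\setminus C$, with $R=U$ when $C=U$. Taking empty sums and maxima to be $0$, we will show that
\begin{equation}\label{chain}
E[\lambda(H)]\;\geq\;P\Big(\sum_{j\in R}X_j>H\Big)\;\geq\;P\Big(\max_{j\in R}X_j>H\Big)\;\geq\;E[\alpha(H)].
\end{equation}

\begin{enumerate}
\item Give the starter the lifetime $H$, with its two exponential phases used one after the other. Condition on the order of entry and on the course of all matches played before any member of $R$ enters, including the phase that the starter has reached. If the survivor of these matches belongs to $C$, then $C$ is certain to supply the winner. Otherwise the survivor's remaining lifetime is either distributed as $H$ or exponential with mean at most $M$. In both cases it is stochastically no larger than $H$, and it is independent of the lifetimes in $R$. If it is less than $\sum_{j\in R}X_j$, the survivor is eliminated and a member of $R$ wins. This proves the first inequality.

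\item The second inequality holds because the lifetimes are positive.

\item By the theorem of Chung and Hwang, $p_1\geq\cdots\geq p_a$. Hence $(p_j)$ is a mixture of the uniform distributions on the sets $\{1,\ldots,m\}$, with weights $m(p_m-p_{m+1})$, where $p_{a+1}=0$. Let $J_m$ be the last of $1,\ldots,m$ to enter the ladder, so that $J_m$ is uniform on that set. If $J_m\in C$, then $m\geq c$, so $J_m$ enters after all of $U\setminus C$ and belongs to $R$. Therefore
\[
P\Big(\max_{j\in R}X_j>H\Big)\geq P(J_m\in C,\,X_{J_m}>H)=\frac1m\sum_{j\in C,\,j\leq m}E[e^{-H/v_j}].
\]
Averaging over $m$ with the mixture weights gives the third inequality.
\end{enumerate}

If $C\neq U$, the first inequality in (\ref{chain}) is strict, because with positive probability $R$ is empty and a member of $C$ wins. If $C=U$, the second is strict, because $a\geq2$. $\eop$

\bigskip

We can now replace one side of the final by a line of single challengers.

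\begin{lemma}
Let $A$ and $B$ have $a\geq2$ and $b\geq2$ positions. If $A\succeq L_a$, then $A*B\succ B^{+a}$.
\end{lemma}
{\bf Proof:} Let $m=a+b$ and $|S|=m-1$. In the sums below, $V$ runs over the subsets of $S$ of size $b-1$. For each $V$ we put $U=S\setminus V$, which has size $a$, and $\beta(y)=f_B(y;V)$, with $\beta(0)=0$.

In both structures, the set of players assigned to $B$ is equally likely to be any of $\binom mb$ sets. If it contains the player of value $x$, call the rest of it $V$. If not, call its winner $j$ and the rest of it $V$, so that $j\in U$. These two cases give
\begin{align*}
\binom mb f_{A*B}(x;S)=\sum_V\Big\{&\beta(x)\Big[1-\sum_{j\in U}f_A(v_j;U-j)\frac{v_j}{v_j+x}\Big]\\
&+\sum_{j\in U}\beta(v_j)\,f_A(x;U-j)\frac{x}{x+v_j}\Big\},\\
\binom mb f_{B^{+a}}(x;S)=\sum_V\Big\{&\beta(x)\Big[1-\sum_{j\in U}\ell(v_j|x;U-j)\Big]\\
&+\sum_{j\in U}\beta(v_j)\,\ell(x|v_j;U-j)\Big\}.
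\end{align*}
Let $g_A$ be the gap of $A$ and $L_a$, and set
\[
r_j(x)=\frac{x}{x+v_j}\,[g_A(x;U-j)-g_A(v_j;U-j)].
\]
By (\ref{exchange}) and (\ref{dj}),
\[
x\Big[f_A(x;U-j)\frac{x}{x+v_j}-\ell(x|v_j;U-j)\Big]=r_j(x)-d_j(x).
\]
Hence the gap $g$ of $A*B$ and $B^{+a}$ satisfies, for all $x\geq0$,
\[
\binom mb g(x;S)=\sum_V\sum_{j\in U}\Big\{\beta(v_j)\,r_j(x)+[\beta(x)-\beta(v_j)]\,d_j(x)\Big\}.
\]
With $x$ and $M$ as in (\ref{order}), it follows that
\[
\binom mb\,[g(M;S)-g(x;S)]=\sum_V(D_1+D_2+D_3),
\]
where
\begin{align*}
D_1&=\sum_{j\in U}\beta(v_j)\,[r_j(M)-r_j(x)],\\
D_2&=[\beta(M)-\beta(x)]\sum_{j\in U}d_j(x),\\
D_3&=\sum_{j\in U}[\beta(M)-\beta(v_j)]\,[d_j(M)-d_j(x)].
\end{align*}
We take these in turn, recalling that $\beta$ is strictly increasing.

\begin{enumerate}
\item $D_1\geq0$ by (\ref{split}) and the assumption $A\succeq L_a$.
\item $D_2=0$ if $x=0$, and $D_2>0$ if $x>0$ by Lemma 4(i).
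\item Number $U$ as in Lemma 4, and let $\omega_j=\beta(M)-\beta(v_j)$ and $\omega_0=0$. Then $\omega_0\leq\omega_1\leq\cdots\leq\omega_a$, and
\[
D_3=\sum_{c=1}^a(\omega_c-\omega_{c-1})\sum_{j=c}^a[d_j(M)-d_j(x)].
\]
By Lemma 4(ii), $D_3\geq0$, and $D_3>0$ if some member of $U$ has value less than $M$.
\end{enumerate}
Every member of $S$ belongs to $U$ for some choice of $V$. Thus (\ref{order}) holds, and it is strict in all the required cases. $\eop$

\bigskip
\noindent{\bf Proof of Theorem 2:} We show by induction on $n$ that $T\succ L_n$ whenever $T\neq L_n$. For $n\leq3$ the ladder is the only structure. Let $n\geq4$ and $T=A*B\neq L_n$, where $A$ and $B$ have $a\leq b$ positions.

If $a=1$, then $T=B^+$ with $B\neq L_{n-1}$. The induction hypothesis gives $B\succ L_{n-1}$, and Lemma 3 gives $T\succ L_n$.

If $a\geq2$, the induction hypothesis gives $A\succeq L_a$ and $B\succeq L_b$. By Lemma 5, followed by $a$ applications of Lemma 3,
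\[
T\succ B^{+a}\succeq L_b^{+a}=L_n .
\]
This completes the induction. Now take $S=\{2,\ldots,n\}$, $M=v_1$ and $x=0$ in (\ref{order}). We obtain $P_1(T)\geq P_1(L_n)$, with strict inequality if $v_n<v_1$. If $v_n=v_1$, then $P_1=1/n$ under every structure. $\eop$

\begin{corollary}
Let $n\geq2$ and $w=v_1/\sum_{j=1}^nv_j$. Then
\[
w\;\leq\;\min_T P_1(T)=P_1(L_n)\;\leq\;\frac{w}{1-w},
\]
and the first inequality is strict if $n\geq3$ and $v_1>v_n$. The bound $P_1\geq P_1(L_n)$ also holds for every mixture of structures, and hence for every format of \cite{ACKPR}.
\end{corollary}
{\bf Proof:} By Theorem 1(ii), $1=\sum_jP_j(L_n)\leq P_1(L_n)\sum_jv_j/v_1$, with strict inequality in the stated case. The upper bound is Theorem 1(iii). The other assertions follow from Theorem 2 and averaging. $\eop$

\bigskip
\noindent{\em Remarks:}
\begin{enumerate}
\item The corollary shows that the proportional share $w$ is asymptotically the exact worst case over structures: $\min_TP_1(T)/w\to1$ as $w\to0$, uniformly in $n$ and in the values.
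\item The relation $\succeq$ has a simple meaning. The quantity
\[
\frac{Mf_T(M;S)-xf_T(x;S)}{M-x}
\]
is the win probability of a player whose lifetime is the variable $H$ of Lemma 4. So the induction proves that the ladder remains worst when the best player is given a spare life of lower value.
\end{enumerate}

\section{The Weakest Champion When the Values Are Random}

Suppose now that the values, no longer listed in decreasing order, are independent draws from a distribution $\mu$ on $(0,\infty)$. Let $W_T$ be the value of the winner under $T$, and let $\mu_T$ be its distribution. In this model the comparison with the ladder holds at every level of strength.

\begin{theorem}
If the values are independent with common distribution $\mu$, then for every structure $T$ with $n$ positions and every $y>0$,
\[
P(W_T>y)\geq P(W_{L_n}>y).
\]
\end{theorem}

We first assume that $\mu$ puts positive masses $\mu_1,\ldots,\mu_r$ on points $x_1<\cdots<x_r$, where $r\geq2$. For a signed measure $\nu$ on these points, and $z>0$ different from all of them, define
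\[
c_\nu(z)=\sum_{i=1}^r\frac{z^2}{z^2-x_i^2}\,\nu(x_i),\qquad
s_\nu(z)=\sum_{i=1}^r\frac{x_iz}{x_i^2-z^2}\,\nu(x_i).
\]
On each interval $(x_k,x_{k+1})$ the function $s_\mu$ is continuous and runs from $-\infty$ to $+\infty$. Let $z_k$ be a zero of $s_\mu$ in this interval, for $k=1,\ldots,r-1$. We abbreviate $c_{\mu_T}$ and $s_{\mu_T}$ to $c_T$ and $s_T$.

\begin{lemma}
For every structure $T$ with $n$ positions and every $k$,
\[
c_T(z_k)\leq c_{L_n}(z_k).
\]
\end{lemma}
{\bf Proof:} All functions in this proof are evaluated at $z=z_k$. We use three observations.
\begin{enumerate}
\item For every $T$, $\;c_T+s_T=E[z/(z+W_T)]>0$. In particular, $c_\mu>0$.
\item For every $T$, $\;s_T\geq0$. Indeed, $\mu_T(x_i)=\mu_iN(x_i)$, where $N(x)=nE[f_T(x;S)]$ and $S$ consists of $n-1$ players with random values. The function $N$ is increasing and $s_\mu=0$, so
\[
s_T=\sum_{i=1}^r\mu_i\,x_iz\,\frac{N(x_i)-N(z)}{x_i^2-z^2}\geq0 .
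\]
\item For all $A$ and $B$, $\;c_{A*B}=c_Ac_B-s_As_B$. This follows from the independence of the values of the two finalists and the identity
\[
\frac{x}{x+y}\,\frac{z^2}{z^2-x^2}+\frac{y}{x+y}\,\frac{z^2}{z^2-y^2}
=\frac{z^4-xyz^2}{(z^2-x^2)(z^2-y^2)}.
\]
\end{enumerate}
The third observation and $s_\mu=0$ give $c_{L_n}=c_\mu^n$. We prove $c_T\leq c_\mu^n$ by induction, the case $n=1$ being trivial. Let $T=A*B$. If $c_A$ and $c_B$ are both nonnegative, then $c_T\leq c_Ac_B\leq c_\mu^n$. If one of them, say $c_A$, is negative, then
\[
c_T=c_A(c_B+s_B)-s_B(c_A+s_A)<0<c_\mu^n. \eop
\]

\bigskip
\noindent{\bf Proof of Theorem 3:} For $\mu$ as above, define signed measures
\[
\psi_k(x_i)=\frac{\mu_ix_i}{x_i^2-z_k^2},\qquad k=1,\ldots,r-1.
\]
Each $\psi_k$ has total mass zero, is negative below $z_k$, and is positive above $z_k$. Hence it gives nonnegative mass to every interval $(y,\infty)$. Moreover,
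\[
c_{\psi_k}(z_l)=-z_l^2\sum_{i=1}^r\frac{\mu_ix_i}{(x_i^2-z_k^2)(x_i^2-z_l^2)} .
\]
This is negative when $l=k$. When $l\neq k$, partial fractions express it as a linear combination of the total masses of $\psi_k$ and $\psi_l$, so it is zero.

The $\psi_k$ are therefore linearly independent. They form a basis of the $(r-1)$-dimensional space of signed measures of total mass zero, and
\[
\mu_T-\mu_{L_n}=\sum_{k=1}^{r-1}\frac{c_T(z_k)-c_{L_n}(z_k)}{c_{\psi_k}(z_k)}\;\psi_k .
\]
By Lemma 6 every coefficient is nonnegative. This proves the theorem when $\mu$ has finite support, the case of one point being trivial.

For general $\mu$, approximate the values almost surely by independent, identically distributed positive random variables with finite support. Each $P_i(T)$ is continuous in the values. Bounded convergence therefore gives $E[h(W_T)]\geq E[h(W_{L_n})]$ for every bounded continuous increasing $h$, which is equivalent to the assertion. $\eop$

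\bigskip
\noindent{\em Remark:} For fixed values $v_1\geq\cdots\geq v_n$, the analogue of Theorem 3 would be
\[
\sum_{i=1}^kP_i(T)\geq\sum_{i=1}^kP_i(L_n),\qquad k=1,\ldots,n.
\]
Theorem 2 is the case $k=1$. We have not proved the inequality for $1<k<n$, and leave it open.

\end{document}
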